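\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\begin{document}

\title{A Short Analysis of LP Rounding for Individually Fair $k$-Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Fair $k$-Clustering with Outliers}
\institute{}
\maketitle

\begin{abstract}
Individual fairness asks that every point have a center among its $\frac{n}{k}$ nearest neighbours, and a few outliers can make this very expensive. Maity, Das and Dasgupta gave an algorithm, IFXO, that discards the points flagged by a linear program (LP) and then rounds the LP on the remaining points. Their main theorem states that discarding raises the LP cost by a factor of at most $3$, and that IFXO is a $12$-approximation for $k$-means and a $24$-approximation for $k$-median. Its proof imports a separate rounding theorem.

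We give a proof of about one page that includes the rounding. Both stages of IFXO project a fractional solution onto a subset of the points. One lemma about projections settles the first stage, and it yields a single inequality that controls the second. The three constants improve to $2$, $8\sqrt2$ and $16$. Costs are $\ell_p$ norms, as in the imported theorem. An example shows that the original statement fails if the $k$-means cost is instead read as a sum of squares.
\end{abstract}

\section{Introduction}
When clustering is used to decide where services are placed, a small total cost does not protect an individual from being far from every center. Jung et al.~\cite{jung} therefore proposed that each of the $n$ points should have one of the $k$ centers within its \emph{fair radius}, the distance to its $\frac nk$th nearest neighbour. Approximation algorithms for the clustering cost under this requirement use local search~\cite{mv} or linear programming~\cite{cn,vy,bc}.

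Noisy points can dominate both the cost and the fairness constraints. Clustering with outliers was studied without fairness in~\cite{ckmn,kls}, and Han et al.~\cite{han} treated individually fair $k$-center with outliers. For $k$-median and $k$-means, Maity, Das and Dasgupta~\cite{mdd} proposed the algorithm IFXO. It solves an LP, removes outliers by a procedure called OutRound, and selects centers by the FairRound procedure of Chakrabarty and Negahbani~\cite{cn}. Their later work~\cite{mdd2} analyses a different algorithm, based on local search.

In this paper, we give a simpler proof of the main theorem of~\cite{mdd}. The only earlier proof we know is the original one, which has two parts. The first splits the cost after OutRound into two sums and bounds each separately. The second is the analysis of FairRound~\cite[Lemmas 1--4]{cn}. That analysis uses disjoint balls and Markov's inequality to show that each candidate center is at least half open. It then follows the cost through a sequence of modified instances and fractional solutions.

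We observe that OutRound and the main step of FairRound are the same operation, so one lemma serves for both. Its second application gives inequality~\eqref{key}, which shows at once that the candidates are half open and that closing some of them is cheap. The split into two sums, the ball argument and the intermediate instances are no longer needed.

The algorithmic ingredients are not ours. FairRound combines the filtering of Hochbaum and Shmoys~\cite{hs} and Plesn\'ik~\cite{plesnik} with the $k$-median rounding of Charikar, Guha, Tardos and Shmoys~\cite{cgts}; see also~\cite{as}. The half-integral solution and the nearest-neighbour forest come from~\cite{cgts}. The triangle inequality estimate~\eqref{tri} is standard and occurs in both~\cite{mdd} and~\cite{cn}. We prove everything that we use.

Our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of the theorem of~\cite{mdd}, for the same algorithm and with smaller constants.
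\item The proof covers every $p\ge1$, which matters for $k$-means ($p=2$). The computation in~\cite{mdd} is written for $p=1$. The proof of~\cite[Lemma 4]{cn} adds the $p$th powers of two consecutive distances, which the triangle inequality justifies only for $p=1$. We neither use nor reprove the factor $4$ stated there for $k$-means.
\item We show that our factor for OutRound is tight, and that omitting OutRound halves our final bounds.
\end{enumerate}

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:lp} and~\ref{sec:alg} recall the LP and the algorithm. Section~\ref{sec:proof} contains the proof, followed by comments on the fair radius and on the squared objective. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $(X,d)$ be a metric space on $n$ points, let $k\ge1$ and $m\ge0$ be integers, and let $p\ge1$.

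\begin{definition}[Fair radius]
For $v\in X$, $r(v)$ is the radius of the smallest ball around $v$ that contains at least $n/k$ points.
\end{definition}

\begin{definition}[Fair clustering with outliers]
The cost of serving a set $I\subseteq X$ of inliers from centers $T\subseteq I$ is
\[
\mathrm{cost}(I,T)=\Big(\sum_{v\in I}d(v,T)^p\Big)^{1/p}.
\]
We write $OPT_p$ for its minimum subject to $|X\setminus I|\le m$, $|T|\le k$, and $d(v,T)\le r(v)$ for all $v\in I$.
\end{definition}

The cases $p=1$ and $p=2$ are $k$-median and $k$-means. The objective in~\cite{mdd} is displayed without the $p$th root, but the factors $4$ and $8$ that its theorem takes from~\cite{cn} refer to the cost with the root. For $p=1$ there is no difference. For $p=2$ the theorem is false without the root, as we show in Section~\ref{sec:squared}.

\section{LP Formulation}\label{sec:lp}
In the LP of~\cite{mdd}, the variable $x_{vu}$ assigns $v$ to $u$, the variable $y_u$ opens $u$, and the variable $z_v$ discards $v$. All variables lie in $[0,1]$. Put
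\[
C_v(x)=\sum_{u\in X}d(v,u)^p x_{vu},\qquad LP(x)=\Big(\sum_{v\in X}C_v(x)\Big)^{1/p}.
\]
For $\alpha\ge1$, the program $LP_\alpha$ minimizes $\sum_v C_v(x)$ subject to the following constraints, for all $u,v\in X$:
\begin{align}
&\textstyle\sum_w y_w\le k, \label{lp1}\tag{LP1}\\
&\textstyle\sum_w z_w\le m, \label{lp2}\tag{LP2}\\
&\textstyle\sum_w x_{vw}\ge 1-z_v, \label{lp3}\tag{LP3}\\
&x_{vu}\le y_u, \label{lp4}\tag{LP4}\\
&y_u\le 1-z_u, \label{lp5}\tag{LP5}\\
&x_{vu}=0\ \text{ if } d(v,u)>\alpha r(v). \label{lp6}\tag{LP6}
\end{align}
Every fair clustering with at most $m$ outliers is an integral solution of $LP_1$. Hence an optimal solution $(x^*,y^*,z^*)$ of $LP_1$ has $LP(x^*)\le OPT_p$.

We say that a pair $(x,y)$ with entries in $[0,1]$ \emph{$\alpha$-serves} a set $A\subseteq X$ if it satisfies \eqref{lp1}, \eqref{lp4} and \eqref{lp6}, and $\sum_w x_{vw}\ge1$ for every $v\in A$.

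\section{Rounding Algorithm}\label{sec:alg}
We describe IFXO in terms of one operation.

\begin{definition}[Projection]
Given a nonempty set $A\subseteq X$, let $\pi$ map each point of $X$ to a nearest point of $A$, with ties broken arbitrarily. The projection $(\bar x,\bar y)$ of $(x,y)$ onto $A$ is given by
\[
\bar x_{vu}=\min\Big\{1,\sum_{w:\,\pi(w)=u}x_{vw}\Big\},\qquad
\bar y_u=\min\Big\{1,\sum_{w:\,\pi(w)=u}y_w\Big\}
\]
for $u,v\in A$. All other entries are $0$.
\end{definition}

With threshold $\tau=0$, OutRound discards every point $v$ with $z^*_v>0$. The opening of a discarded point, and the assignments to it, are moved to its nearest inlier, where they accumulate and are clipped. This is the projection onto the inliers. We assume that there is at least one inlier, since otherwise the output is empty and has cost $0$.

\begin{algorithm}[ht]
\caption{\emph{IFXO}~\cite{mdd}, with $\tau=0$}\label{alg:ifxo}
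\begin{algorithmic}[1]
\STATE Compute an optimal solution $(x^*,y^*,z^*)$ of $LP_1$.
\STATE (\emph{OutRound}) Let $I=\{v:z^*_v=0\}$, let $z'$ be the indicator vector of $X\setminus I$, and let $(x',y')$ be the projection of $(x^*,y^*)$ onto $I$.
\STATE \textbf{return} $T=\text{FairRound}(I,x',y',2)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\emph{FairRound}$(I,x,y,\alpha)$~\cite{cn}}\label{alg:fr}
\textbf{Input}: A pair $(x,y)$ that $\alpha$-serves $I$\\
\textbf{Output}: A set of centers $T\subseteq I$
\begin{algorithmic}[1]
\STATE For $v\in I$, let $R(v)=\min\{\alpha r(v),\,(2C_v(x))^{1/p}\}$.
\STATE\label{l:filter} Start with $S=\emptyset$ and scan $I$ in nondecreasing order of $R$. If some $u\in S$ has $d(v,u)\le2R(v)$, let $\sigma(v)$ be the first such $u$. Otherwise add $v$ to $S$ and let $\sigma(v)=v$.
\STATE If $|S|\le k$, \textbf{return} $T=S$.
\STATE\label{l:proj} Let $(\bar x,\bar y)$ be the projection of $(x,y)$ onto $S$. For $u\in S$, let $\nu(u)$ be the nearest other point of $S$, and put
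\[
\ell_u=d(u,\nu(u)),\qquad a_u=|\sigma^{-1}(u)|\,\ell_u^p,\qquad q_u=2(1-\bar y_u).
\]
\STATE\label{l:half} Round a copy of $q$ to the indicator vector of a set $H\subseteq S$, as follows. Lower its entries, keeping them nonnegative, until they sum to $2(|S|-k)$. Then, while two entries are fractional, shift mass from the one with larger $a_u$ (either one, if tied) to the other until one of them is integral.
\STATE\label{l:close} Properly $2$-colour the forest on $S$ with edges $\{u,\nu(u)\}$. Let $K$ be a largest subset of $H$ of one colour, and \textbf{return} $T=S\setminus K$.
\end{algorithmic}
\end{algorithm}

Ties in the choice of $\nu$ are broken by a fixed order on pairs of points. The graph in line~\ref{l:close} is then a forest, because the longest edge of a cycle would be chosen by neither endpoint.

Line~\ref{l:half} is the half-integral rounding of~\cite{cn} written in the variables $q$, and $H$ is the set of half-open centers. The initial lowering restores the total opening to $k$. We shift in the direction that does not increase the cost, as the analysis in~\cite{cn} requires; the pseudocode in its arXiv version prints the comparison the other way round. Of line~\ref{l:half} we use only the properties~\eqref{H} below, so the choice and order of the shifts do not matter.

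\section{Approximation Guarantees}\label{sec:proof}

\begin{theorem}\label{thm}
In Algorithm~\ref{alg:ifxo}, the triple $(x',y',z')$ satisfies all constraints of $LP_2$ except possibly \eqref{lp2}, and
\begin{equation}\label{out}
LP(x')\le 2\,LP(x^*).
\end{equation}
The algorithm returns at most $k$ centers $T\subseteq I$, and
\begin{equation}\label{final}
\mathrm{cost}(I,T)\le 2^{3+1/p}\,LP(x^*)\le 2^{3+1/p}\,OPT_p.
\end{equation}
The last factor is $8\sqrt2<12$ for $k$-means and $16<24$ for $k$-median.
\end{theorem}

This is~\cite[Theorem 1]{mdd} with smaller constants. Like that theorem, it makes no claim about the number of discarded points. We use two lemmas.

\begin{lemma}\label{lem:proj}
If $(x,y)$ $\alpha$-serves $A$, then its projection $(\bar x,\bar y)$ onto $A$ $2\alpha$-serves $A$, and $C_v(\bar x)\le2^pC_v(x)$ for all $v\in A$.
\end{lemma}

\begin{proof}
For $v\in A$ and $w\in X$, the point $\pi(w)$ is no farther from $w$ than $v$ is, so
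\begin{equation}\label{tri}
d(v,\pi(w))\le d(v,w)+d(w,\pi(w))\le2\,d(v,w).
\end{equation}
Thus each assignment of $v$ at most doubles in length, which gives the cost bound and \eqref{lp6} with $2\alpha$. Summing and clipping preserve \eqref{lp1} and \eqref{lp4}. The row of $v$ either keeps its sum or contains a $1$.\qed
\end{proof}

\begin{lemma}\label{lem:round}
If $(x,y)$ $\alpha$-serves $I$, then Algorithm~\ref{alg:fr} returns at most $k$ centers $T\subseteq I$ with $\mathrm{cost}(I,T)\le2^{2+1/p}LP(x)$.
\end{lemma}

\begin{proof}
View $R$ as a vector indexed by $I$. Since $\|R\|_p\le2^{1/p}LP(x)$, it suffices to bound the cost by $4\|R\|_p$. Line~\ref{l:filter} gives $d(v,\sigma(v))\le2R(v)$, which settles the case $|S|\le k$. Suppose $|S|>k$. The order of the scan also gives $R(\sigma(v))\le R(v)$ for $v\in I$, and $2R(u)<\ell_u$ for $u\in S$. We claim that
\begin{equation}\label{key}
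q_u\,\ell_u^p\ \le\ (2R(u))^p\ <\ \ell_u^p\qquad\text{for all }u\in S.
\end{equation}
Only the left inequality needs proof, and only when $q_u>0$. As $\bar x_{uu}\le\bar y_u$, the projection assigns at least $q_u/2$ of $u$ to other points of $S$, all at distance at least $\ell_u$. Lemma~\ref{lem:proj} with $A=S$ therefore gives
\[
\ell_u\le2\alpha r(u)\qquad\text{and}\qquad q_u\,\ell_u^p\le2^p\cdot2C_u(x).
\]
The first bound forces $R(u)<\alpha r(u)$, so $R(u)^p=2C_u(x)$. The second is then the claim.

By~\eqref{key} we have $q\in[0,1]^S$, and by \eqref{lp1} we have $\sum_u q_u\ge2(|S|-k)$. So line~\ref{l:half} can be carried out: each shift removes a fractional entry, and an integer sum cannot have exactly one. Zero entries never change and the $a$-weighted sum never increases. Hence
\begin{equation}\label{H}
|H|=2(|S|-k),\qquad q_u>0\ \text{ for }u\in H,\qquad \sum_{u\in H}a_u\le\sum_{u\in S}q_ua_u.
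\end{equation}
In particular $|K|\ge|S|-k$, so $|T|\le k$.

Each $v\in I$ reaches $T$ in two legs. It goes to $u=\sigma(v)$, and if $u\in K$ it continues to $\nu(u)$, which lies in $T$ because it has the other colour. The first legs have $\ell_p$ norm at most $2\|R\|_p$. So do the second legs, since \eqref{H} and \eqref{key} bound the sum of their $p$th powers by
\[
\sum_{u\in K}a_u\le\sum_{u\in S}q_ua_u=\sum_{v\in I}q_{\sigma(v)}\,\ell_{\sigma(v)}^p\le\sum_{v\in I}\big(2R(\sigma(v))\big)^p\le\sum_{v\in I}(2R(v))^p.
\]
The triangle inequality in $\ell_p$ gives $\mathrm{cost}(I,T)\le4\|R\|_p$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm}.}
Since $z^*$ vanishes on $I$, the pair $(x^*,y^*)$ $1$-serves $I$. Lemma~\ref{lem:proj} with $A=I$ gives~\eqref{out} and shows that $(x',y')$ $2$-serves $I$. This includes \eqref{lp3} for $z'$, and \eqref{lp5} holds because $y'$ vanishes outside $I$. Lemma~\ref{lem:round} applied to $(x',y')$ now gives $|T|\le k$ and~\eqref{final}.\qed

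\subsection{Comment on the fair radius}
The radius guarantee that accompanies the theorem in~\cite{mdd} also follows from~\eqref{tri}. The calculation is that of~\cite[Lemma 3]{cn}.

\begin{proposition}\label{prop:radius}
If $(x,y)$ $\alpha$-serves $I$, then the output of Algorithm~\ref{alg:fr} has $d(v,T)\le8\alpha r(v)$ for all $v\in I$. In particular, IFXO serves every inlier $v$ within $16\,r(v)$.
\end{proposition}

\begin{proof}
Let $u=\sigma(v)$, so that $d(v,u)\le2\alpha r(v)$. If $u\in T$ we are done. Otherwise $\bar y_u<1$ by~\eqref{H}. Since $v$ is fully assigned and $x_{vw}\le y_w$, some $w$ with $x_{vw}>0$ is projected in line~\ref{l:proj} to a point $\pi(w)\ne u$. By~\eqref{tri},
\[
\ell_u\le d(u,\pi(w))\le2\,d(u,w)\le2\big(d(u,v)+d(v,w)\big)\le6\alpha r(v).
\]
As $\nu(u)\in T$, we get $d(v,T)\le d(v,u)+\ell_u\le8\alpha r(v)$.\qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:round} and Proposition~\ref{prop:radius} allow $y$ to open points outside $I$. One may therefore skip the first projection and call $\text{FairRound}(I,x^*,y^*,1)$. The outliers are the same, and the centers are still inliers. The cost factor becomes $4\sqrt2$ for $k$-means and $8$ for $k$-median, and the radius factor becomes $8$.
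\end{remark}

\subsection{Comment on the squared objective}\label{sec:squared}
For the sum of squared distances, Theorem~\ref{thm} gives the factors $4$ and $128$. The following example shows that $3$ and $12$ fail for that objective, and that the factor $2$ in~\eqref{out} is tight. It uses a particular LP optimum and a particular way of breaking ties, neither of which is restricted in~\cite{mdd}.

Let $X=M\cup\{h,h',f\}$ with $|M|=N\ge5$, and let $k=2$ and $m=1$. The points $h$ and $h'$ are at distance $1$ from each point of $M$. The point $f$ is at distance $4$ from all others, and the remaining distances are $2$. All fair radii are at least $1$.

Every LP solution has $C_v(x)\ge1-z_v-y_v$, so $\sum_vC_v(x)\ge n-m-k=N$. This value is attained by opening $f$ and one of $h,h'$, and discarding the other. Thus $OPT_p^p=N$, and the average of these two integral solutions is an LP optimum. For this optimum, OutRound discards both $h$ and $h'$. Let it move them to two different points of $M$. Then $C_v(x')=2^{p-1}$ for these two points and $C_v(x')=2^p$ for the rest of $M$, so
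\[
LP(x')^p=2^p(N-1),\qquad LP(x^*)^p=N.
\]
The ratio in~\eqref{out} therefore tends to $2$ as $N$ grows. For $p=2$, the squared LP cost rises from $N$ to $4(N-1)>3N$. Moreover, $R(f)=0$ and $R(v)\ge2$ on $M$, so FairRound returns $T=\{f\}$. Its squared cost is $16N>12N$.

\section{Conclusion and Future Work}\label{sec:end}
We derived the guarantees of IFXO from one projection lemma, applied first to the inliers and then to the candidate centers. The factor $2$ for OutRound is tight, but we do not know whether $2^{3+1/p}$ is tight for the whole algorithm. Our analysis does not address the question, raised in~\cite{mdd}, of how many points OutRound discards.

\end{document}
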